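# How Many Samples Does a Best Response Need? Sharp Batch Sizes for Stochastic Nash Games with Nonconvex Sampled Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable sample-size proximal best-response (VS-PBR) scheme of Lei and Shanbhag for games whose expected costs are convex but whose sampled costs need not be. Suppose strategies have dimension $d$, the best-response problems are $\sigma$-strongly convex, and the gradient noise has variance at most $M^2$ and is $\Lambda$-Lipschitz. Put $\kappa=\Lambda/\sigma$ and $s=M^2/(\sigma\epsilon)^2$. We prove three results. (i) For $d\ge3$ and $\kappa$ above a universal constant, the worst-case batch size for an $\epsilon$-accurate sample-average best response is, up to universal constant factors,
$$s+\min\Big\{d\kappa^2,\ \frac{\kappa}{(1+\kappa/s)^{2/d}-1}\Big\}.$$
It is $s\ln(e+\kappa/s)$ for $d=2$ and $s$ for $d=1$. (ii) We give a linearly convergent batch schedule and show that, for a fixed contraction factor, no deterministic schedule has a smaller order of oracle complexity. (iii) If only the variance is bounded and $d\ge2$, then VS-PBR can converge linearly to any prescribed interior strategy profile.

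## I. Introduction

Best-response schemes compute a Nash equilibrium (NE) by letting each player repeatedly optimize against the current strategies of its rivals. We consider a game with $N$ players in which player $i$ solves
$$\min_{x_i\in\mathbb R^d}\ f_i(x_i,x_{-i})+r_i(x_i),\qquad f_i(x)\triangleq\mathbb E[\psi_i(x;\xi)].$$
Here $f_i$ is smooth and convex in $x_i$, and $r_i$ is convex. In the VS-PBR scheme [1], iteration $k$ draws a fresh batch of $N_k$ independent samples and sets
$$x_{i,k+1}\in\operatorname*{argmin}_{x_i}\Big[\frac1{N_k}\sum_{p=1}^{N_k}\psi_i(x_i,x_{-i,k};\xi_k^p)+r_i(x_i)+\frac\mu2\|x_i-x_{i,k}\|^2\Big].\tag{VS-PBR}$$

The hypotheses of [1] ask for convexity of $f_i$ and a variance bound on the sampled gradient at each fixed point. They do not ask for convexity of $\psi_i$. This suffices for a gradient response, which evaluates the batch at a point chosen beforehand. A best response, however, searches the whole strategy set after seeing the batch.

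We ask *how many samples this search costs, and which batch schedule is then optimal.*

**Prior research.** Three lines of work are relevant.

(i) *Stochastic best-response schemes.* Contractive proximal best-response maps are studied in [3], with sampled and inexact versions in [4], [5]. VS-PBR was introduced in [1] and developed further in [2]. Lemma 4 of [1] asserts a dimension-free $O(1/N_k)$ mean-squared error for one step. Its proof applies the variance bound at $x_{i,k+1}$, which depends on the batch. We show that the lemma needs an additional hypothesis. Convexity of the sampled costs is one that suffices.

(ii) *Upper bounds for sample-average approximation.* With convex samples and strong convexity, dimension-free bounds are known [6], [7]. For nonconvex samples, the standard bounds use the metric entropy of the feasible set [8], [9], or light tails of gradients and Hessians [10]. The closest result is that of Zhang, Yang and Jin [11]. For nonnegative smooth samples and a strongly convex expectation, they obtain a dimension-free bound once the sample size exceeds $d\kappa^2$ times a logarithm, where $\kappa$ is the condition number. They assume that the sample average is convex, and they give no matching lower bound.

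(iii) *Lower bounds.* Feldman [12] used exponentially many hiding places to prove dimension-dependent lower bounds for convex samples without strong convexity. Kale, Sekhari and Sridharan [13] showed that regularized sample averages can fail when only the expectation is convex, in a dimension that grows with the sample size. Jiang and Pananjady [14] exhibit failure for an unconstrained quadratic with Gaussian curvature. We know of no earlier matching bounds for our problem in dimension, smoothness and accuracy jointly.

**Novelty and contributions.**

(i) *Sharp batch size.* Theorems 1 and 2 determine the batch size for one best response, with no logarithmic gap. For $d\ge3$ there are five regimes, listed in order of increasing accuracy.

| Range of $s=M^2/(\sigma\epsilon)^2$ | Order of the batch size |
|---|---|
| $s\le\kappa e^{-d}$ | $\kappa^{1-2/d}s^{2/d}$ |
| $\kappa e^{-d}\le s\le\kappa$ | $d\kappa/\ln(1+\kappa/s)$ |
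| $\kappa\le s\le\kappa^2$ | $ds$ |
| $\kappa^2\le s\le d\kappa^2$ | $d\kappa^2$ |
| $d\kappa^2\le s$ | $s$ |

Stochastic gradient methods solve the same subproblem with $O(s)$ samples plus a term logarithmic in $1/\epsilon$, regardless of $d$ and $\Lambda$ [15]. The fourth row is a plateau: changing the batch size by a constant factor improves the worst-case error by a factor of order $\sqrt d$.

(ii) *Optimal schedules.* Theorem 3 gives a linearly convergent schedule. Theorem 4 bounds every batch of every accurate deterministic schedule from below, and so determines the oracle complexity of VS-PBR.

(iii) *Variance alone.* For scalar strategies, the variance bound suffices for linear convergence in mean. For $d\ge2$, Theorem 5 shows that noise of arbitrarily small variance can steer the scheme to any interior profile.

Our tools are classical: chaining and peeling [16], the averaging argument behind Morrey's inequality, and the zero capacity of points [17]. The logarithm for $d=2$ has the same origin as in the Brezis–Gallouet inequality [18]. The sharp upper bound comes from chaining Taylor polynomials below a length scale set by the batch size, and using second moments above it.

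**Notation.** Norms are Euclidean for vectors and spectral for matrices. $\mathbb B(x,\rho)$ is a closed ball. A bar denotes the average over a batch of $S$ independent samples. Constants written $c$, $C$, $C_0,C_1,\dots$ and $\kappa_0$ are universal and have not been optimized.

## II. Batch Size for a Sample-Average Best Response

### A. Assumptions and main bound

**Assumption 1.** For each $i$:

(a) $r_i$ is lower semicontinuous and convex, with nonempty compact domain $\mathcal R_i$. Write $\mathcal R=\prod_i\mathcal R_i$.

(b) $f_i$ is $C^2$ near $\mathcal R$ and convex in $x_i$.

(c) $\psi_i$ is measurable and is $C^1$ in $x_i$ near $\mathcal R_i$. For each $x\in\mathcal R$, the noise $\nabla_{x_i}\psi_i(x;\xi)-\nabla_{x_i}f_i(x)$ has mean zero and mean squared norm at most $M^2$.

**Assumption 2.** For all $i$, $x_{-i}$ and $\xi$, this noise is $\Lambda$-Lipschitz in $x_i\in\mathcal R_i$.

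In (VS-PBR) we take global minimizers and break ties lexicographically.

Given the past, one player's update has the following form. The exact objective $\Phi$ is $\sigma$-strongly convex for some $\sigma\ge\mu$, with compact domain $X$ and minimizer $\hat x$. The player computes
$$x_S\in\operatorname*{argmin}\,(\Phi+\bar Z),\qquad Z\triangleq\psi_i-f_i .$$
Set $\kappa=\Lambda/\sigma$. We take $\kappa\ge1$ throughout, increasing $\Lambda$ if necessary. Define
$$H(s)\triangleq\frac{\kappa}{(1+\kappa/s)^{2/d}-1},\qquad
B(s)\triangleq\begin{cases}s,&d=1,\\ s\ln(e+\kappa/s),&d=2,\\ s+\min\{d\kappa^2,H(s)\},&d\ge3.\end{cases}$$
The function $B$ is nondecreasing and $B(s)/s$ is nonincreasing. For $d\ge3$, the latter follows from concavity of $z\mapsto(1+z)^{2/d}$.

**Theorem 1 (Sufficient batch size).** *Let Assumptions 1 and 2 hold, and let $s=M^2/(\sigma\epsilon)^2$. If $S\ge C_0B(s)$, then $\mathbb E\|x_S-\hat x\|\le\epsilon$. For $d=1$, Assumption 2 is not needed.*

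### B. Maximal inequalities

Let $\mathcal K$ be compact and convex with $0\in\mathcal K\subset\mathbb B(0,1)$. We call a random $C^1$ function $Y$ a *$(v,\lambda)$-field* on $\mathcal K$ if $Y(0)=0$, $\nabla Y$ is $\lambda$-Lipschitz on $\mathcal K$, and
$$\mathbb E\nabla Y(x)=0,\qquad \mathbb E\|\nabla Y(x)\|^2\le v\qquad\text{for all }x\in\mathcal K.$$
We often use the inequality $\ln(1+\theta z)\ge\theta\ln(1+z)$ for $\theta\in[0,1]$ and $z\ge0$.

**Lemma 1.** *Let $X_1,\dots,X_m$ be centered functions of $\xi$ with $|X_l|\le b$ and $\mathbb EX_l^2\le w$. If $k\triangleq Su/(4b)\ge1$ and $\ln m\le k\ln(1+bu/w)$, then*
$$\mathbb P(\max_l\bar X_l>u)\le 4w/(Su^2).$$

**Proof.** Put $z=bu/w$. Bennett's inequality [19] states that
$$\mathbb P(\bar X_l>u)\le\exp\big(-Swb^{-2}[(1+z)\ln(1+z)-z]\big).$$
The bracket is at least $\frac z2\ln(1+z)$, because $\ln(1+z)\ge2z/(2+z)$. The union bound therefore gives $m(1+z)^{-2k}\le(1+z)^{-k}\le1/(kz)=4w/(Su^2)$. $\square$

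**Lemma 2.** *Let $Y$ be a $(v,\lambda)$-field, $v'=\min\{v,\lambda^2\}$ and $C_1=2^{16}$. If*
$$S\ge C_1\lambda\Big(1+\frac d{\ln(1+\lambda/v')}\Big),\tag{1}$$
*then $\mathbb P(\sup_{\mathcal K}|\bar Y|>1)\le C_1v/S$.*

**Proof.** Let $\delta_j=2^{-j}$. Take $\delta_j$-nets $P_j\subset\mathcal K$ with $P_0=\{0\}$ and $|P_j|\le(3/\delta_j)^d$, and let $\pi_jx$ be a nearest point of $P_j$ to $x$. Write $T_p(x)=Y(p)+\nabla Y(p)^T(x-p)$. For $x\in\mathcal K$,
$$\bar Y(x)=\nabla\bar Y(0)^Tx+\sum_{j\ge0}\big(\bar T_{\pi_{j+1}x}-\bar T_{\pi_jx}\big)(x).\tag{2}$$

Let $V$ be a $\frac12$-net of the unit sphere with $|V|\le5^d$. Its convex hull contains $\mathbb B(0,\frac12)$. If $p=\pi_jx$ and $q=\pi_{j+1}x$, then $\|p-q\|\le2\delta_j$ and $x$ lies in the convex hull of $q+\delta_jV$. Since $T_q-T_p$ is affine, the absolute value of the $j$th summand in (2) is at most the largest batch average among the variables $\pm X_{p,q,e}$, where
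$$
\begin{aligned}
X_{p,q,e}&\triangleq(T_q-T_p)(q+\delta_je)\\
&=\int_0^1\big(\nabla Y(p+\tau(q-p))-\nabla Y(p)\big)^T(q-p)\,d\tau+\delta_j\big(\nabla Y(q)-\nabla Y(p)\big)^Te .
\end{aligned}
$$
The indices range over $p\in P_j$, $q\in P_{j+1}$ with $\|p-q\|\le2\delta_j$, and $e\in V$.

The number $m_j$ of these variables satisfies $\ln m_j\le d\ln(180\cdot4^j)\le6d(j+1)$. Each is centered and bounded by $b_j=4\lambda\delta_j^2$. Its $L^2$ norm is at most $\min\{6\delta_j\sqrt v,\,b_j\}$, so its variance is at most $w_j=36v'\delta_j^2$.

Put $u_j=2^{-j/2}/8$, so that $\sum_ju_j<\frac12$. By (1), $k_j\triangleq Su_j/(4b_j)=2^{3j/2}S/(128\lambda)\ge1$, and
$$k_j\ln\Big(1+\frac{b_ju_j}{w_j}\Big)\ge\frac{2^jS}{128\cdot72\,\lambda}\ln\Big(1+\frac\lambda{v'}\Big)\ge6d(j+1).$$
By Lemma 1, the maximum at level $j$ exceeds $u_j$ with probability at most $9216\cdot2^{-j}v/S$. Also $\mathbb P(\|\nabla\bar Y(0)\|>\frac12)\le4v/S$. Summing these bounds proves the claim. $\square$

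When (1) fails, we apply Lemma 2 only on small balls. The next lemma handles the larger scales.

**Lemma 3.** *Let $Y$ be a $(v,\lambda)$-field. Let $U$ be uniform on $\mathcal K$, relative to its affine hull, and define $G_\tau(x)=\mathbb E_U\bar Y(x+\tau(U-x))$. Then $G_1$ does not depend on $x$, and for $0<\rho\le1$,*
$$\mathbb E\sup_{x\in\mathcal K}|G_\rho(x)-G_1|^2\le\frac{8v}S\int_\rho^1\tau^{1-d}\,d\tau .$$

**Proof.** Let $d'\le d$ be the dimension of $\mathcal K$, and fix $x$. The sets $\mathcal K_\tau=x+\tau(\mathcal K-x)$ are nested subsets of $\mathcal K$. The point $x+\tau(U-x)$ has density $\tau^{-d'}\mathbf 1_{\mathcal K_\tau}$ with respect to the law of $U$. Differentiating in $\tau$ and using $\|U-x\|\le2$ gives
$$|G_\rho(x)-G_1|\le2\,\mathbb E_U\big[g(U)\|\nabla\bar Y(U)\|\big],\qquad g\triangleq\int_\rho^1\tau^{-d'}\mathbf 1_{\mathcal K_\tau}\,d\tau .$$
By nesting,
$$\mathbb E_Ug(U)^2=\int_\rho^1\!\!\int_\rho^1\max\{\tau,\tau'\}^{-d'}d\tau\,d\tau'\le2\int_\rho^1\tau^{1-d}d\tau.$$
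The Cauchy–Schwarz inequality now gives a bound independent of $x$. Take expectations and use $\mathbb E\|\nabla\bar Y(U)\|^2\le v/S$. $\square$

**Proposition 1.** *Let $d\ge2$, let $Y$ be a $(v,\lambda)$-field, and let $\rho\in(0,1]$ satisfy $S\ge C_1\rho^2\lambda\,(1+d/\ln(1+\lambda/v))$. Then*
$$\mathbb P\Big(\sup_{\mathcal K}|\bar Y|>6\Big)\le\frac{C_2v}{S}W(\rho),\qquad W(\rho)\triangleq\begin{cases}\ln(4/\rho),&d=2,\\(5/\rho)^{d-2},&d\ge3.\end{cases}$$

**Proof.** Take a $\rho/2$-net in $\mathcal K$ with at most $(5/\rho)^d$ points. For each net point $p$, the function $w\mapsto Y(p+\rho w)-Y(p)$ is a $(\rho^2v,\rho^2\lambda)$-field on $\{w:\|w\|\le1,\ p+\rho w\in\mathcal K\}$. By Lemma 2, outside an event of probability at most $(5/\rho)^dC_1\rho^2v/S$, we have $|\bar Y-\bar Y(p)|\le1$ on $\mathcal K\cap\mathbb B(p,\rho)$ for every net point $p$.

For each $x$, one of these balls contains both $x$ and the set $x+\frac\rho4(\mathcal K-x)$. Hence $|\bar Y(x)-G_{\rho/4}(x)|\le2$. By Lemma 3, $\sup_x|G_{\rho/4}(x)-G_1|\le1$ outside an event of probability at most $8vW(\rho)/S$.

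Outside both events, $|\bar Y-G_1|\le3$ on $\mathcal K$. Since $\bar Y(0)=0$, the claim holds with $C_2=25C_1+8$. $\square$

### C. Proof of Theorem 1

Translate and rescale so that $\hat x=0$ and $\sigma=\epsilon=1$. The variance bound becomes $s$ and the Lipschitz constant becomes $\kappa$. For $t\in\{\frac12,1,2,4,\dots\}$, let $p_t=\mathbb P(t<\|x_S\|\le2t)$. We will show that, for large $C_0$,
$$p_t\le\frac{C}{C_0t^2},\tag{3}$$
with $C$ independent of $C_0$. Taking $C_0\ge16C$ then gives $\mathbb E\|x_S\|\le\frac12+\sum_t2tp_t\le1$.

Optimality of $x_S$ and strong convexity give $\bar Z(x_S)-\bar Z(0)\le-\frac12\|x_S\|^2$. Define
$$Y(w)=12t^{-2}\big(Z(2tw)-Z(0)\big)\quad\text{on}\quad\mathcal K=\{w:\|w\|\le1,\ 2tw\in X\}.$$
Then $p_t\le\mathbb P(\sup_{\mathcal K}|\bar Y|>6)$, and $Y$ is a $(v,\lambda)$-field with $v=576s/t^2$ and $\lambda=48\kappa$. Since $B(s)\ge s$, any bound of the form $p_t\le Cv/S$ implies (3).

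For $d=1$, we have $\sup|\bar Y|\le\int_{\mathcal K}|\bar Y'|$, so $\mathbb E\sup|\bar Y|^2\le4v/S$. This proves (3) without Assumption 2.

For $d\ge2$, put $L=\ln(1+\kappa/s)$. Since $t\ge\frac12$, we have $\ln(1+\lambda/v)\ge L/48$.

*Case 1: $d\ge3$ and $d\kappa^2\le H(s)$.* Here $S\ge C_0d\kappa^2$. Also $\ln(1+\lambda/v')\ge\ln(1+1/\lambda)\ge1/(1+\lambda)$. So (1) holds for large $C_0$, and Lemma 2 gives (3).

Outside Case 1 we have $B(s)\ge H(s)=\kappa/(e^{2L/d}-1)$. This includes $d=2$, where $H(s)=s$. Two cases remain.

*Case 2: $L\le d$.* Since $e^y-1\le4y$ on $[0,2]$, we have $S\ge C_0d\kappa/(8L)$. As $d/L\ge1$, condition (1) holds for large $C_0$, and Lemma 2 gives (3).

*Case 3: $L>d$.* Now $\kappa>s$ and $1+d/\ln(1+\lambda/v)\le49$. Let $C_3=48\cdot49\,C_1$. If $S\ge C_3\kappa$, Lemma 2 applies. Otherwise Proposition 1 applies with $\rho^2=S/(C_3\kappa)$, and it remains to show $sW(\rho)/S\le C/C_0$.

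If $d=2$, then $S\ge s$ gives $W(\rho)\le C\ln(e+\kappa/s)=CB(s)/s$, as required.

If $d\ge3$, then $S\ge C_0\kappa e^{-2L/d}$. For $C_0\ge25C_3$,
$$\frac{sW(\rho)}S=\frac s{25C_3\kappa}\Big(\frac{25C_3\kappa}S\Big)^{d/2}\le\frac{se^L}{C_0\kappa}=\frac{1+s/\kappa}{C_0}\le\frac2{C_0}.\qquad\square$$

## III. A Matching Lower Bound

We construct noise that vanishes near the exact best response but whose batch average is likely to have a deep well elsewhere. Let $Q$ be a ball of radius $4$ centered at distance $11$ from the origin, and let $h=225$. Then
$$\tfrac12\|x-z\|^2<h\qquad\text{whenever }x\in Q\text{ and }\|z\|\le6.\tag{4}$$
Set $\kappa_0=64h^2$ and $c=1/(4096h^4)$.

**Lemma 4.** *Let $d\ge2$, $\kappa\ge\kappa_0$ and $s/3\le S\le cB(s)$. There is a centered random function $Z$ on $\mathbb R^d$ that vanishes on $\mathbb B(0,6)$, whose gradient is centered, $\kappa$-Lipschitz and of variance at most $s$ at each point, and which satisfies*
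$$\mathbb P\big(\min_Q\bar Z\le-h\big)>1/6 .$$

**Proof.** Again write $L=\ln(1+\kappa/s)$.

*The case $d=2$.* From $s/3\le S\le cs(1+L)$ we get $L\ge2$ and $S\le sL/h^2$. Put $\rho^2=s/\kappa$. Let $g=0$ outside the unit disc, and inside it let
$$g(x)=\frac12\ln\frac{1+\rho^2}{\|x\|^2+\rho^2}-\frac{1-\|x\|^2}{2(1+\rho^2)},\qquad\text{so that}\qquad\nabla g(x)=\frac x{1+\rho^2}-\frac x{\|x\|^2+\rho^2}.$$
Then $g$ is $C^1$, $\nabla g$ is $2\rho^{-2}$-Lipschitz, and $g(0)\ge(L-1)/2\ge L/4$. Since $\|\nabla g\|^2\le1/(\|x\|^2+\rho^2)$, we also have $\int\|\nabla g\|^2\le\pi L$.

Let $U$ be uniform on $Q$. Independently, let $\theta=\pm1$ with probability $1/(2S)$ each, and $\theta=0$ otherwise. Set
$$Z(x)=-\theta\,b\,g(x-U),\qquad b=4hS/L.$$
The gradient variance is at most $b^2L/(16S)=h^2S/L\le s$. The gradient's Lipschitz constant is at most $2b\kappa/s\le\kappa$.

With probability $\frac12(1-1/S)^{S-1}>\frac16$, exactly one sample has $\theta\ne0$ and that sample has $\theta=1$. At its point $U$, we then have $\bar Z=-bg(0)/S\le-h$.

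*The case $d\ge3$.* Since $cs\le S/2$, the hypothesis gives
$$S\le2c\min\{d\kappa^2,H(s)\}.\tag{5}$$
Let $\beta(x)=(1-\|x\|^2)_+^2$. Its gradient has norm at most $2$ and is $8$-Lipschitz. For $\rho\le1$, choose $2\rho$-separated points $z_1,\dots,z_m\in Q$ with $m\ge(2/\rho)^d$. With independent Bernoulli$(q)$ variables $\theta_l$, set
$$Z(x)=-b\sum_{l=1}^m(\theta_l-q)\,\beta\Big(\frac{x-z_l}\rho\Big),\qquad b=\frac{\kappa\rho^2}8 .$$
The supports have disjoint interiors. Thus $\nabla Z$ is $\kappa$-Lipschitz, and its variance is at most $s$ provided $q\le2s/(b\kappa)$.

Let $J_l$ count the samples with $\theta_l=1$. The $J_l$ are independent $\mathrm{Bin}(S,q)$ variables, and $\bar Z(z_l)\le-h$ is the event
$$E_l=\{J_l\ge Sq+hS/b\}.$$
We choose $\rho$ and $q$ according to the size of $S$.

(a) *Suppose $S\le\kappa e^{-2L/d}/(4h^2)$.* Take $\rho^2=16hS/\kappa\le1$, so that $b=2hS$, and take $q=S^{-1}\min\{\frac12,\frac s{h\kappa}\}$. Then $J_l\ge1$ implies $E_l$. Moreover $Sq\ge e^{-L}/h$ and $m\ge(\kappa/(4hS))^{d/2}\ge he^L$. The probability that no $E_l$ occurs is at most $e^{-Sqm}\le1/e$.

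(b) *Suppose $S>\kappa e^{-2L/d}/(4h^2)$.* By (5), $1-e^{-2L/d}<8ch^2\le\frac12$, and hence $S>\kappa/(8h^2)$. Take
$$\rho=\tfrac1{15},\qquad b=\frac\kappa{8h}<hS,\qquad q=\min\Big\{\frac14,\frac{16hs}{\kappa^2}\Big\}.$$
Put $\delta=2h/b=16h^2/\kappa\le\frac14$ and $q'=q+\delta$. A $\mathrm{Bin}(S,q')$ variable is at least $\lfloor Sq'\rfloor$ with probability at least $\frac12$ [20]. Since $\lfloor Sq'\rfloor\ge Sq+hS/b$, the event $E_l$ has probability at least $\frac12$ under the parameter $q'$.

Let $I$ be the relative entropy of Bernoulli$(q')$ with respect to Bernoulli$(q)$. Bounding it by the symmetrized relative entropy, and using $1-q'\ge q$ and $\delta/q=\max\{4\delta,h\kappa/s\}$, gives
$$I\le\delta\ln\frac{q'(1-q)}{q(1-q')}\le2\delta\ln\Big(1+\frac\delta q\Big)\le\max\{8\delta^2,\,2\delta hL\}.$$
By (5) and $H(s)\le d\kappa/(2L)$, it follows that $SI\le d$. The data-processing inequality gives
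$$SI\ge\tfrac12\ln\frac1{\mathbb P(E_l)}-\ln2,$$
so $\mathbb P(E_l)\ge e^{-2d}/4$. Since $m\ge30^d$, we have $m\,\mathbb P(E_l)\ge1$. Again the probability that no $E_l$ occurs is at most $1/e$. $\square$

**Theorem 2 (Necessary batch size).** *Let $\kappa\ge\kappa_0$ and $s=M^2/(\sigma\epsilon)^2$. For every positive integer $S\le cB(s)$, there is a subproblem as in Theorem 1, with $\Phi$ quadratic on a ball, for which $\mathbb E\|x_S-\hat x\|>\epsilon$.*

**Proof.** Normalize $\sigma=\epsilon=1$, and let $\Phi=\frac12\|x\|^2$ on a large ball centered at $0$.

If $S<s/3$, take $Z(x)=\sqrt s\,\theta\,u^Tx$, where $u$ is a unit vector and $\theta$ is a random sign. Then $x_S=-\sqrt s\,\bar\theta u$. By Hölder's inequality,
$$\mathbb E|\bar\theta|\ge(\mathbb E\bar\theta^2)^{3/2}(\mathbb E\bar\theta^4)^{-1/2}\ge(3S)^{-1/2},\tag{6}$$
so $\mathbb E\|x_S\|>1$.

If $S\ge s/3$, then $d\ge2$, and we take $Z$ from Lemma 4. By (4), with probability greater than $\frac16$ the sampled objective is negative somewhere on $Q$. It is nonnegative on $\mathbb B(0,6)$, so on this event $\|x_S\|>6$. $\square$

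## IV. Optimal Variable Sample-Size Schedules

### A. Rate analysis

Let $\zeta_i=\min_{\mathcal R}\lambda_{\min}(\nabla^2_{x_i}f_i)$ and $\zeta_{ij}=\max_{\mathcal R}\|\nabla^2_{x_ix_j}f_i\|$. Define the matrix $\Gamma$ by
$$\Gamma_{ii}=\frac\mu{\mu+\zeta_i},\qquad\Gamma_{ij}=\frac{\zeta_{ij}}{\mu+\zeta_i}\quad(j\ne i).$$
The exact proximal best-response map $\hat x$ satisfies
$$\|\hat x_i(y)-\hat x_i(y')\|\le\sum_j\Gamma_{ij}\|y_j-y_j'\|\qquad\text{for }y,y'\in\mathcal R,\tag{7}$$
as follows by adding the two optimality conditions [3], [4]. If $\|\Gamma\|<1$, its unique fixed point is the unique NE $x^*$.

Fix $N\ge2$, $d$, $M$, $\Lambda$, $D$, $a\in(0,1)$ and $0<\mu\le a\sigma$. Let $\mathcal G$ be the class of games and starting points $x_0\in\mathcal R$ that satisfy Assumptions 1 and 2 and
$$\|\Gamma\|\le a,\qquad\mu+\zeta_i\ge\sigma,\qquad\|x_{i,0}-x_i^*\|\le D\quad\text{for all }i.$$
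We measure the mean error per player,
$$\mathrm{err}_k\triangleq\frac1N\sum_i\mathbb E\|x_{i,k}-x_i^*\|.$$

**Theorem 3 (Linear convergence).** *Let $\eta\in(a,1)$, $\epsilon_k=(\eta-a)D\eta^k$ and*
$$N_k=\big\lceil C_0B\big(M^2/(\sigma\epsilon_k)^2\big)\big\rceil.$$
*Then $\mathrm{err}_k\le D\eta^k$ for all $k$ and all members of $\mathcal G$. For $d=1$, Assumption 2 may be dropped.*

**Proof.** Let $u_k\in\mathbb R^N$ have entries $\mathbb E\|x_{i,k}-x_i^*\|$. Apply Theorem 1 conditionally on $x_k$ and use (7). This gives $u_{k+1}\le\Gamma u_k+\epsilon_k\mathbf 1$ entrywise, and so $\|u_{k+1}\|\le a\|u_k\|+\sqrt N\epsilon_k$. By induction, $\|u_k\|\le\sqrt ND\eta^k$. Finally, $\mathrm{err}_k\le\|u_k\|/\sqrt N$. $\square$

### B. Iteration and oracle complexity

Call a deterministic schedule $N_0,\dots,N_{K-1}$ *$\epsilon$-accurate* if $\mathrm{err}_K\le\epsilon$ throughout $\mathcal G$. For $0<\epsilon<D$ and $s=M^2/(\sigma\epsilon)^2$, define
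$$K(\epsilon)\triangleq\Big\lceil\frac{\ln(D/\epsilon)}{\ln(1/a)}\Big\rceil,\qquad\Sigma(\epsilon)\triangleq\sum_{j=0}^{K(\epsilon)-1}\big(1+B(a^{2j}s)\big).$$

**Theorem 4 (Optimal oracle complexity of VS-PBR).** *Let $\kappa\ge\kappa_0$.*

*(i) Every $\epsilon$-accurate schedule has $K\ge K(\epsilon)$ and $N_{K-1-j}>cB(a^{2j}s)$ for all $0\le j<K$. In particular, it uses at least $\frac c2\Sigma(\epsilon)$ samples.*

*(ii) With $\eta=\sqrt a$, the first $2K(\epsilon)$ batches of Theorem 3 form an $\epsilon$-accurate schedule with at most $Ca^{-2}(1-a)^{-2}\Sigma(\epsilon)$ samples.*

**Proof.** (i) With player indices taken cyclically, let
$$f_i(x)=\frac{\sigma-\mu}2\|x_i\|^2-(a\sigma-\mu)x_i^Tx_{i+1},\qquad\psi_i(x;\xi)=f_i(x)+Z(x_i;\xi).$$
Let $r_i$ be the indicator of a large ball centered at $0$. Then $x^*=0$ and $\mu+\zeta_i=\sigma$. The matrix $\Gamma$ is $\mu/\sigma$ times the identity plus $a-\mu/\sigma$ times a permutation matrix, so $\|\Gamma\|=a$.

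Start all players at one point $y_0$ of norm $D$. They share the batch and the tie-breaking rule, so they always hold a common strategy $y_k$, and
$$y_{k+1}\in\operatorname*{argmin}_x\Big[\frac\sigma2\|x-ay_k\|^2+\bar Z(x)\Big],$$
where the minimum is over the ball. The choice $Z=0$ forces $a^KD\le\epsilon$, that is, $K\ge K(\epsilon)$.

Now fix $j$, and put $k=K-1-j$, $S=N_k$ and $s_j=a^{2j}s$. Suppose $S\le cB(s_j)$. Rescale so that $\sigma=1$ and $\epsilon=a^j$. The variance bound becomes $s_j$.

If $S<s_j/3$, use the linear noise from Theorem 2. For a large enough ball the constraint is never active. Then $y_K$ is the sum of the symmetric term $-a^j\sqrt{s_j}\,\bar\theta u$ from iteration $k$ and an independent remainder. By symmetry and (6), $\mathbb E\|y_K\|\ge a^j\sqrt{s_j/(3S)}>\epsilon$.

If $S\ge s_j/3$, use the noise from Lemma 4 with $s_j$ in place of $s$. A minimizer of norm less than $6$ is a local minimizer of the quadratic term. Hence, at every iteration $l$ and for every batch,
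$$\|y_{l+1}\|\ge\min\{6,\,a\|y_l\|\}.\tag{8}$$
Suppose the event of Lemma 4 occurs at iteration $k$. Then $\|y_{k+1}\|\ge6$: this follows from (8) if $a\|y_k\|\ge6$, and from (4) otherwise. Iterating (8) gives $\|y_K\|\ge6a^j$. The event has probability greater than $\frac16$, so $\mathbb E\|y_K\|>\epsilon$.

In both cases the schedule is not $\epsilon$-accurate. The bound on the total follows because every batch also has size at least $1$.

(ii) Let $K=2K(\epsilon)$. Then $a\epsilon<D\eta^K\le\epsilon$, which gives accuracy. It also gives $\epsilon_{K-1-l}\ge(1-\eta)a\epsilon\,\eta^{-l}$ for $0\le l<K$. By the monotonicity of $B(s)$ and $B(s)/s$,
$$N_{K-1-l}\le1+\frac{C_0}{a^2(1-\eta)^2}B\big(a^{2\lfloor l/2\rfloor}s\big).$$
Sum over $l$ and use $1-\eta\ge(1-a)/2$. $\square$

**Remark 1.** For $d\ge3$ we have $H(s)\ge ds/2$. Theorem 4(i) therefore requires a batch of order $d\kappa^2$ at every iteration whose tolerance $a^{-j}\epsilon$ is at most $M/\Lambda$. This cost recurs at each such iteration, even when the current iterate is already close to the NE.

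**Remark 2.** Choosing $\mu\ge2\Lambda$ makes every sampled subproblem strongly convex and removes the dependence on $d$. It also slows the scheme, since $\|\Gamma\|\ge\mu/(\mu+\zeta_i)$. Theorem 4 gives the sampling cost of keeping $\mu$ small.

## V. Best Response Under a Variance Bound Alone

For $d\ge2$ and fixed $s$, the batch size $B(s)$ tends to infinity with $\kappa$. Without Assumption 2, a single noise distribution defeats every growing schedule.

**Theorem 5 (Convergence to an arbitrary profile).** *Let $d\ge2$, and let $f_i,r_i$ satisfy Assumption 1(a),(b). Fix $\mu,M>0$ and a profile $z$ in the interior of $\mathcal R$. There are sampled costs with $\mathbb E\psi_i=f_i$ that satisfy Assumption 1(c) and for which, for every deterministic schedule and every $x_0\in\mathcal R$,*
$$\mathbb P\Big(\max_i\|x_{i,k+1}-z_i\|>\frac1{N_k}\Big)\le e^{-\sqrt{N_k}/2}.$$
*In particular, if $N_k$ grows geometrically, then almost surely $x_k\to z$ at a linear rate.*

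**Proof.** Choose $\delta\in(0,1]$ so that each $\mathbb B(z_i,\delta)$ lies in the interior of $\mathcal R_i$. Let $\Phi_i(\cdot\,;y)$ be the exact proximal objective at the profile $y$. The function $r_i$ is bounded on this ball and bounded below on $\mathcal R_i$. Hence there is $A>0$ with
$$\Phi_i(u;y)+1\le\Phi_i(x;y)+A\qquad\text{for all }i,\ u\in\mathbb B(z_i,\delta),\ x\in\mathcal R_i,\ y\in\mathcal R.\tag{9}$$

Let $\xi=(J,U)$, where $J$ is a positive integer with $\mathbb P(J\ge j)=j^{-1/4}$. Given $J=j$, let $U$ be uniform on $O_j=\mathbb B(0,\delta/(2j))$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $g(x)=\chi(T^{-1}\ln(1/\|x\|))$, with $g(0)=1$, is smooth and supported in $\mathbb B(0,e^{-T})$. In polar coordinates, $\int\|\nabla g\|^d=O(T^{1-d})$ as $T\to\infty$. Since $d\ge2$, for each $j$ we can choose such a function $g_j$, supported in $O_j$, with
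$$Aj\int g_j\le\operatorname{vol}O_j,\qquad(Aj)^d\int\|\nabla g_j\|^d\le M^d\operatorname{vol}O_j .$$

Put $V(x;\xi)=AJg_J(x-U)$. Conditionally on $J$, we have $\mathbb EV(x)\le1$ and, by Jensen's inequality, $\mathbb E\|\nabla V(x)\|^2\le M^2$. The series over $j$ that defines $m(x)\triangleq\mathbb EV(x)$ therefore converges uniformly together with its gradient. So $m$ is $C^1$, $0\le m\le1$ and $\nabla m=\mathbb E\nabla V$. The costs
$$\psi_i(x;\xi)=f_i(x)+m(x_i-z_i)-V(x_i-z_i;\xi)$$
have mean $f_i$ and satisfy Assumption 1(c).

Consider a batch of size $S$ that contains a sample $(J,U)$ with $J\ge2S^2$. At $u=z_i+U$, the sampled objective is at most $\Phi_i(u;y)+1-2AS$. At a point $x$ with $\|x-z_i\|>1/S$, only samples with $J<S$ contribute to $\bar V$, so the sampled objective exceeds $\Phi_i(x;y)-AS$. By (9), no such $x$ is a minimizer, for any player.

The batch contains no such sample with probability $(1-(2S^2)^{-1/4})^S\le e^{-\sqrt S/2}$. The last assertion follows from the Borel–Cantelli lemma. $\square$

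**Remark 3.** The construction leaves $f_i$, $\Gamma$ and $x^*$ unchanged. Taking $\|\Gamma\|<1$ and $z\ne x^*$ shows that Lemma 4 and Theorem 5 of [1] fail for $d\ge2$ under Assumption 5 of that paper as stated. This example does not concern the gradient-response results of [1].

## VI. Concluding Remarks

We determined the batch size that a sample-average proximal best response needs when only the expected cost is convex, and the resulting oracle complexity of VS-PBR. A variance bound suffices for scalar strategies. In higher dimension the smoothness of the noise enters, logarithmically for $d=2$ and polynomially for $d\ge3$.

The results have three limits. The lower bounds require $\kappa\ge\kappa_0$. The two bounds of Theorem 4 differ by a factor depending on $a$, and they concern schedules fixed in advance. Finally, we count samples for globally solved subproblems and do not address the cost of solving them.
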